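# Model-Based Reinforcement Learning with an Unknown Dependency Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study exploration in a factored-state Markov Decision Process whose dependency function is not given to the learner. For decision trees of unrestricted depth, the worst-case cost is exponential. We show that this is caused entirely by leaves with equal or nearly equal probabilities. Suppose there are $n$ binary factors and $N$ leaves, the effective horizon is $H$, and the probabilities within each tree differ by at least $\Delta$. Then the optimal sample complexity of exploration is $NH^3/\epsilon^2+nNH^2/(\epsilon\Delta^2)$, up to logarithmic factors. Neither depth nor in-degree appears. Hence unknown trees are learnable with polynomial sample complexity after a small random perturbation of their probabilities. We also characterize the classes of dependency functions that can be learned, both with and without the perturbation. The results concern samples, not computation.**

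## I. Introduction

A factored-state Markov Decision Process (MDP) has exponentially many states. It can still be learned from polynomial experience if the learner knows which situations share their transition probabilities. Kearns and Koller [2] proved this for dynamic Bayesian networks (DBNs). Strehl [1] replaced the network by an arbitrary *dependency function*. His framework covers decision trees [3], which may read every state variable and yet have few parameters. He closed by asking for methods that also learn the dependency function, and pointed to the tree-induction heuristics of [4].

The general guarantees obtained since then concern DBNs with at most $k$ parents per factor, and they pay for all $\binom nk$ candidate parent sets [5]–[7]. They give nothing for deep trees, and there is an obstacle. A tree with $n+1$ leaves can single out one of $2^n$ states, which the learner must then find by exhaustive search.

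Such a tree, however, has $n$ leaves with the same probability. Our first contribution is to show that ties are the only obstacle. If the leaf probabilities of each tree are $\Delta$ apart, a new algorithm, *Tree IE*, is $\epsilon$-optimal on all but

$$\tilde O\left(\frac{NH^3}{\epsilon^2}+\frac{nNH^2}{\epsilon\Delta^2}\right) \tag{1}$$

timesteps. No assumption is made on depth, in-degree, mixing or reachability. We prove that both terms are necessary. The second term is the price of the unknown structure, and it is of lower order as $\epsilon\to0$. Randomly perturbed probabilities are polynomially separated, so unknown trees have polynomial smoothed sample complexity.

Our second contribution answers the question of [1] for every class of dependency functions with polynomially many identifiers. We attach two combinatorial numbers, $h\le h^*$, to the class. It is learnable with polynomial sample complexity for perturbed probabilities exactly when $h$ is polynomial, and for all probabilities exactly when $h^*$ is polynomial. Decision trees have linear $h$ and exponential $h^*$. For decision diagrams, both are exponential.

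The starting point is that a leaf is a subcube. If each variable value of a new state has been seen somewhere in one leaf, then the state lies in that leaf. The difficulty is that leaves are not observed. A visit yields one coin flip, and the state may never recur. We group visits by a forecast of the coin's bias, and give a test which certifies that a group contains at least one visit to the intended leaf. A chaining argument shows that $\tilde O(1/\Delta^2)$ visits per group suffice, however large the tree is.

### A. Related Work

Sharp regret bounds for known structure appear in [11], [12]. For unknown DBNs, besides [5]–[7], there are results under additional assumptions on ergodicity, reachability or the influence of parents [8]–[10]. To our knowledge, no polynomial exploration bound was available for unknown stochastic trees of unrestricted depth.

We use several existing ideas.

- Generalizing to the smallest consistent set is the closure algorithm [13]. The algorithm of [14] uses it to learn the conditions of deterministic, directly observed effects.
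- Our certifiers follow the "knows what it knows" protocol [15].
- The numbers $h$ and $h^*$ are one-sided versions of the eluder dimension. The repeated lists in Section V adapt the pigeonhole argument of [16].
- Theorem 4 adapts the apple-tasting dilemma [17], and our test resembles a multicalibration audit [18].
- Lemma 1 uses the variance method of [19]. Lemma 2 is a standard bound for online density estimation; see [20].
- Smoothed analysis is due to [21]. The tree-learning result of [22] perturbs a product distribution on the inputs. Here the inputs are arbitrary and adaptively chosen.

## II. Background and Notation

States are vectors in $\{0,1\}^n$, and the action set is finite. The reward $R(s,a)\in[0,1]$ is known, as in [1]. The discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The agent follows one infinite trajectory from an arbitrary state.

We take $0<\epsilon\le H$ and $\delta,\Delta\in(0,1/2]$. The letter $C$ denotes a sufficiently large absolute constant. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters.

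Let $d(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. Its square is at most the Kullback–Leibler (KL) divergence and is subadditive over products. For Bernoulli parameters,

$$(p-p')^2\le d^2(p,p')\le2|p-p'|.$$

### A. Restrictions on the Transition Model

*Assumption 1:* Given $(s,a)$, the factors of the next state are independent, and factor $i$ equals 1 with probability $f_{i,a}(s)$.

*Definition 1:* Each function $f_{i,a}$ is a **table**. Its **dependency function** assigns an identifier to every state, and $f_{i,a}(s)$ depends only on that identifier. The states sharing an identifier form a **cell**.

Some tables may be given to the agent in full, and these are unrestricted. For the other $J\ge1$ tables, both the cells and their probabilities are unknown. Let $N$ be the total number of cells in the unknown tables.

*Definition 2:* A table is a **tree** if its cells are the leaves of a decision tree. Each internal node tests one state variable, and no variable is repeated along a path.

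*Definition 3:* A table is **$\Delta$-separated** if the probabilities of any two of its cells differ by at least $\Delta$. Different tables may share probabilities.

*Definition 4:* A random MDP is **$\sigma$-smoothed** if the probabilities of its unknown cells are independent, each with density at most $1/\sigma$ on $[0,1]$. Everything else is fixed.

### B. Learning Efficiently

Let $V^*$ be the optimal value function. Let $V^{\mathcal A_t}(s_t)$ be the agent's expected discounted return from time $t$, given its history.

*Definition 5:* (from [23]) Timestep $t$ is a **mistake** if $V^{\mathcal A_t}(s_t)<V^*(s_t)-\epsilon$. The **sample complexity of exploration** is the total number of mistakes.

Following [1], an algorithm is **PAC-fMDP** if, with probability $1-\delta$, this number is polynomial in $n,N,H,1/\epsilon$ and $1/\delta$. For smoothed MDPs, the polynomial may also depend on $1/\sigma$, and the probability includes the draw of the MDP.

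## III. Tree IE

Tree IE is an Interval Estimation agent that has a *forecaster* and a *certifier* for each unknown table. The certifier supplies substitutes for the missing identifiers.

### A. The Agent

The **labels** are $0,\alpha,2\alpha,\dots,1$, where $1/\alpha$ is an integer specified with the certifier. For each label $q$, the certifier keeps a set of states $B_q$. These sets start empty and never shrink. A state is **certified** if it lies in some $B_q$, and its label is then the least such $q$.

*Definition 6:* A certifier for a table $f$ is **sound** if $|f(x)-q|<\Delta/2$ whenever $x\in B_q$.

For a separated table, a sound $B_q$ lies within one cell. Set

$$\kappa=C\ln\frac{nJH^2}{\alpha\epsilon\delta},\qquad w_0=\frac{\epsilon^2}{512H^3},$$

and let $\bar m$ be the least power of two that is at least $8\kappa n/w_0$.

For each unknown table and label, the agent keeps a count, initially 0, and an interval, initially $[0,1]$. After a transition $(s,a,s')$, it treats each unknown table $f_{i,a}$ as follows.

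- If $s$ is uncertified, it passes the **example** $(s,s'_i)$ to the certifier.
- Otherwise it records $s'_i$ under the label of $s$ and increments that count, unless the count is already $\bar m$. When the count reaches $c\in\{1,2,4,\dots,\bar m\}$, the interval is reset to $\{p:d^2(p,\bar p)\le\kappa/c\}$. Here $\bar p$ is the mean of the recorded outcomes.

Let $\mathcal P(s,a)$ be the set of product distributions whose parameters lie in the intervals for the labels of $s$. A table for which $s$ is uncertified contributes $[0,1]$, and a given table contributes its true value. The agent acts greedily, breaking ties in a fixed order, with respect to the solution of

$$\tilde V(s)=\max_a\Big[R(s,a)+\gamma\max_{P\in\mathcal P(s,a)}P\tilde V\Big], \tag{2}$$

where $P\tilde V$ is the mean of $\tilde V$ under $P$.

### B. The Forecaster

The forecaster has a prior $\omega$ on dependency functions, with independent uniform priors on their cell probabilities. Given the state $x$ of an example $(x,y)$, it outputs the posterior probability $\hat p$ that $y=1$. It conditions only on the earlier examples of its own table.

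A tree with $L$ leaves, written in preorder, is a word of length $2L-1$ in a prefix code on $n+1$ symbols. We can therefore choose $\omega$ to give every such tree weight at least $(n+1)^{-2L}$.

### C. The Certifier

Set

$$\lambda=C\ln\frac{nJ}{\Delta\delta},\quad \ell=\Big\lfloor\log_2\frac1\Delta\Big\rfloor+2,\quad m=\Big\lceil\frac{300\,\ell^2\lambda}{\Delta^2}\Big\rceil,\quad \frac1\alpha=\Big\lceil\sqrt{m/\lambda}\Big\rceil.$$

Let $\mathcal G_K$ consist of the functions $(u-v)/2$, where $u$ and $v$ are computed by trees with at most $K$ leaves and leaf values in $\{-1,0,1\}$. The same coding gives $|\mathcal G_K|\le(n+3)^{4K}$.

For each label $q$, variable $j$ and bit $z$, the certifier has a **bag** $(q,j,z)$ of examples, initially empty. Bags may be *accepted*, and

$$B_q=\{x:\text{bag }(q,j,x_j)\text{ is accepted for every }j\}. \tag{3}$$

Given an example $(x,y)$, the certifier rounds the forecast $\hat p$ to a nearest label $q$. Since $x\notin B_q$, some bag $(q,j,x_j)$ is not yet accepted. The example goes into the first such bag.

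When a bag holds $m$ examples, it is tested. Let $|g|$ be the number of its examples at which $g$ is nonzero. The bag is accepted if

$$\Big|\sum_{(x,y)\text{ in the bag}}g(x)(y-q)\Big|\le2\sqrt{K\lambda|g|}\quad\text{for all }K\le2^\ell,\ g\in\mathcal G_K. \tag{4}$$

Otherwise the bag is emptied and begins to fill again.

## IV. Analysis of Tree IE

This section establishes the upper bound (1).

*Theorem 1:* Suppose every unknown table is a $\Delta$-separated tree. With probability at least $1-\delta$, Tree IE makes

$$\tilde O\left(\frac{NH^3}{\epsilon^2}+\frac{nNH^2}{\epsilon\Delta^2}\right)$$

mistakes. The algorithm is not given the sizes or depths of the trees.

*Corollary 1:* Suppose the MDP is $\sigma$-smoothed and its unknown tables are trees with at most $N$ leaves in total. With probability at least $1-2\delta$, Tree IE with $\Delta=\sigma\delta/N^2$ makes

$$\tilde O\left(\frac{NH^3}{\epsilon^2}+\frac{nN^5H^2}{\epsilon\sigma^2\delta^2}\right)$$

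mistakes. In particular, it is PAC-fMDP.

*Proof:* Two given probabilities are within $\Delta$ of each other with probability at most $2\Delta/\sigma$. There are at most $N^2/2$ pairs. Apply Theorem 1. ■

### A. From Certificates to Exploration

*Lemma 1:* Let the unknown tables be $\Delta$-separated. Suppose that, with probability at least $1-\delta/2$, the following hold throughout the run:

- all certifiers are sound;
- together they receive at most $U$ examples, where $U\ge1$;
- at most $N'$ of their sets $B_q$ are nonempty.

Then, with probability at least $1-\delta$, the agent makes

$$O\left(\Big(\frac{N'\kappa^2H^3}{\epsilon^2}+\frac{UH^2}{\epsilon}\Big)\ln\frac1\delta\right)$$

mistakes.

*Proof:* *Step 1: the intervals are valid.* Fix a table and a label $q$. At most one cell has probability $p$ with $|p-q|<\Delta/2$. The outcomes recorded under $q$ at states of this cell are selected before they are drawn. They therefore form an initial segment of an independent Bernoulli$(p)$ sequence.

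By Chernoff's bound and $d^2\le\mathrm{KL}$, the mean of the first $c$ terms violates $d^2(p,\bar p)\le\kappa/c$ with probability at most $2e^{-\kappa}$. The union bound over tables, labels and counts is

$$2J(1+1/\alpha)(1+\log_2\bar m)e^{-\kappa}\le\delta/4.$$

Outside this event, soundness implies that every $\mathcal P(s,a)$ always contains the true distribution. In that case $V^*\le\tilde V\le H$.

*Step 2: what a mistake implies.* Call a timestep an *escape* if it passes an example to a certifier or resets an interval. This is determined before the next state is drawn. Equation (2) changes only at escapes.

At any other timestep $t$, the unknown tables in use have counts $c_i\ge1$. Put $w_t=\sum_i8\kappa/c_i$. Each interval was last reset at a count above $c_i/2$. By the triangle inequality and subadditivity, any two members of $\mathcal P(s_t,a_t)$ satisfy $d^2\le w_t$.

Condition on a history up to time $t$ at which all intervals are valid. Let $\tilde V$ be the current solution of (2), and let $t+\tau$ be the first escape at or after $t$. For $k<\tau$, let $P_k$ be the true transition distribution at time $t+k$ and let $\tilde P_k$ be the maximizer in (2). Put $\xi_k=(\tilde P_k-P_k)\tilde V$ and $v_k=\mathrm{Var}_{P_k}\tilde V$. Define

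$$X=\mathbb E\sum_{k<\tau}\gamma^{k+1}|\xi_k|,\quad Y=\mathbb E\sum_{k<\tau}\gamma^{k+1}v_k,\quad W=\mathbb E\sum_{k<\tau}\gamma^kw_{t+k}.$$

Unrolling (2) up to the escape gives

$$V^*(s_t)-V^{\mathcal A_t}(s_t)\le X+H\,\mathbb E\gamma^\tau. \tag{5}$$

Write $\tilde P-P=2\sqrt P(\sqrt{\tilde P}-\sqrt P)+(\sqrt{\tilde P}-\sqrt P)^2$. Apply this identity to $\tilde V-P_k\tilde V$ and use Cauchy–Schwarz. We get $|\xi_k|\le2\sqrt{w_{t+k}v_k}+Hw_{t+k}$, and hence

$$X\le2\sqrt{WY}+HW.$$

Since $\tilde V(s_{t+k})-\gamma P_k\tilde V=R(s_{t+k},a_{t+k})+\gamma\xi_k$, we also have

$$\gamma v_k\le\gamma P_k\tilde V^2-(\gamma P_k\tilde V)^2\le\big[\gamma P_k\tilde V^2-\tilde V(s_{t+k})^2\big]+2H(1+\gamma|\xi_k|).$$

The discounted sum of the bracketed terms telescopes in expectation to at most $H^2$. Thus $Y\le3H^2+2HX$. Using $2\sqrt{2HXW}\le X/2+4HW$, we obtain

$$X\le7H\sqrt W+10HW.$$

If $W\le\epsilon^2/(256H^2)$, then $X<\epsilon/2$. By (5), a mistake at time $t$ therefore implies

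$$\mathbb E\gamma^\tau>\frac{\epsilon}{2H}\qquad\text{or}\qquad W>\frac{\epsilon^2}{256H^2}. \tag{6}$$

*Step 3: counting.* Call a timestep *regular* if the bounds $U$ and $N'$ hold when it begins. Regularity can be lost only through an escape, and it is never regained. Define a cost

$$\phi_t=\begin{cases}2H/\epsilon&\text{at a regular escape},\\ 512H^2(w_t-w_0)_+/\epsilon^2&\text{at any other regular timestep},\\ 0&\text{otherwise}.\end{cases}$$

There are at most $U+1+N'(1+\log_2\bar m)$ regular escapes. Counts equal to $\bar m$ together contribute at most $w_0$ to $w_t$. Each smaller count is used at most once per table and label. So the terms $(w_t-w_0)_+$ at regular timesteps sum to at most $8\kappa N'(1+\ln\bar m)$. Since $\ln\bar m=O(\kappa)$ and $\epsilon\le H$, every trajectory satisfies

$$\sum_t\phi_t\le\Gamma,\qquad\text{where }\Gamma=O(N'\kappa^2H^2/\epsilon^2+UH/\epsilon).$$

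Call $t$ *flagged* if the conditional expectation of $\sum_{k\ge0}\gamma^k\phi_{t+k}$ exceeds 1. We have $Hw_0=\epsilon^2/(512H^2)$. By (6), every mistake at a regular time with valid intervals is flagged.

From any stopping time on, the conditional expected number of flagged timesteps is at most $H\Gamma$. By Markov's inequality, more than $\lceil2H\Gamma\rceil$ occur with conditional probability at most $1/2$. Iterating shows that the total exceeds $\lceil2H\Gamma\rceil\lceil\log_2(4/\delta)\rceil$ with probability at most $\delta/4$. The three failure probabilities sum to $\delta$. ■

### B. Analysis Details

Fix one unknown table $f$ with $L$ cells and dependency function $D$. Let $(x_r,y_r)$ be its examples and $\hat p_r$ the forecasts.

*Lemma 2:* With probability at least $1-\delta'$, for all $t$,

$$\sum_{r\le t}(f(x_r)-\hat p_r)^2\le\ln\frac1{\omega(D)}+L\ln(t+1)+2\ln\frac1{\delta'}.$$

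*Proof:* Let $F_t$ and $\hat F_t$ be the products of the true and forecast probabilities of $y_1,\dots,y_t$. For every $p$,

$$\int_0^1z^j(1-z)^{c-j}\,dz=\frac1{(c+1)\binom cj}\ge\frac{p^j(1-p)^{c-j}}{c+1}.$$

Applying this in each cell gives $\hat F_t\ge\omega(D)(t+1)^{-L}F_t$.

Next, $\sum_y\sqrt{P(y)P'(y)}=1-d^2(P,P')/2$. Therefore

$$\sqrt{\hat F_t/F_t}\,\exp\Big(\tfrac12\sum_{r\le t}d^2(f(x_r),\hat p_r)\Big)$$

is a nonnegative supermartingale starting at 1. It stays at most $1/\delta'$ with probability at least $1-\delta'$. Take logarithms and use $(p-p')^2\le d^2(p,p')$. ■

Now let $f$ be a $\Delta$-separated tree, so that $L\le2/\Delta$. Put $T_0=26nm\lceil2/\Delta\rceil+1$.

**Event A1** *Among the first $T_0$ examples, the total squared forecast error is at most $L\lambda$, and every tested bag satisfies*

$$\Big|\sum_{(x,y)\text{ in the bag}}g(x)(y-f(x))\Big|\le\sqrt{K\lambda|g|}\quad\text{for all }K\le2^\ell,\ g\in\mathcal G_K. \tag{7}$$

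*Lemma 3:* Event A1 has probability at least $1-\delta/(2J)$.

*Proof:* For large $C$, the first claim follows from Lemma 2 with $\delta'=\delta/(4J)$.

For the second claim, fix a bag, the index of one of its fillings, a function $g\in\mathcal G_K$, and $c\le m$. Whether an example enters this filling is decided without looking at its outcome. Consider the first $c$ of its examples with $g(x)\ne0$, padding with zero terms if there are fewer. By the Hoeffding–Azuma inequality, their sum in (7) exceeds $\sqrt{K\lambda c}$ in absolute value with probability at most $2e^{-2K\lambda}$.

Since $\lambda\ge4\ln(n+3)$, the union bound is at most

$$2n(1+1/\alpha)\,T_0\,m\sum_{K\ge1}2e^{-K\lambda}.$$

This is at most $\delta/(4J)$ for large $C$. ■

The next lemma is the central step. A bag may mix leaves above and below $q$, so testing its mean would not suffice. Testing only against the full tree would cost a factor of $L$. We avoid both problems by chaining over pruned trees.

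*Lemma 4:* Suppose Event A1 occurs. Every bag with label $q$ that is accepted within the first $T_0$ examples contains a state $x$ with $|f(x)-q|<\Delta/2$.

*Proof:* Suppose not. Write $e(x)=f(x)-q$ and $\beta=\sum|e(x)|$, where sums without an index run over the bag. Then $\beta\ge m\Delta/2$.

Say that a leaf has *level* $k\in\{1,\dots,\ell\}$ if

$$2^{k-2}\Delta\le|e|<2^{k-1}\Delta$$

on that leaf. Every example in the bag has a level. By separation, at most $2^k$ leaves have a level in $\{1,\dots,k\}$.

Build a tree $u_k$ from these leaves. Delete every node that has none of them below it, and bypass every node left with a single child. Give each remaining leaf the value $\operatorname{sign}(e)$. If no leaf remains, let $u_k=0$, and also set $u_0=0$. A state in a retained leaf still reaches that leaf. Hence $u_k=\operatorname{sign}(e)$ at all examples of level at most $k$.

The function $g_k=(u_k-u_{k-1})/2$ belongs to $\mathcal G_{2^k}$ and vanishes at examples of level below $k$. Every other example has $|e|\ge2^{k-2}\Delta$, so

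$$|g_k|\le\frac{4\beta}{2^k\Delta}.$$

Combining (4) and (7),

$$\sum g_k(x)e(x)\le3\sqrt{2^k\lambda|g_k|}\le6\sqrt{\lambda\beta/\Delta}.$$

Since $u_\ell=\operatorname{sign}(e)$ on the bag,

$$\beta=2\sum_{k=1}^\ell\sum g_k(x)e(x)\le12\,\ell\sqrt{\lambda\beta/\Delta}.$$

Thus $\beta\le144\ell^2\lambda/\Delta$, and so $m\le288\ell^2\lambda/\Delta^2$. This contradicts the choice of $m$. ■

*Lemma 5:* Suppose Event A1 occurs. Then the certifier receives at most $26nLm$ examples, is always sound, and has $O(\ell L)$ nonempty sets.

*Proof:* Consider the first $T_0$ examples, or all of them if there are fewer. Each is of at least one of three kinds.

*Examples in a rejected filling.* By (4) and (7), some $g$ satisfies $|\sum g(x)(f(x)-q)|>\sqrt{\lambda|g|}$. Cauchy–Schwarz gives $\sum(f(x)-q)^2>\lambda$. Rounding contributes $\sum(\hat p-q)^2\le m\alpha^2/4\le\lambda/4$. By the triangle inequality, the squared forecast error on this filling exceeds $\lambda/4$. Fillings are disjoint, so there are at most $4L$ rejections. They account for at most $4Lm$ examples.

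*Examples whose label is farther than $\alpha$ from every leaf probability.* Each has forecast error above $\alpha/2$. There are at most $4L\lambda/\alpha^2\le16Lm$ of them.

*All other examples.* These remain in the bags of at most $3L$ labels, so there are at most $6nLm$ of them.

The total is at most $26nLm<T_0$. Hence the $T_0$th example never arrives.

For soundness, let $x\in B_q$. At most one leaf has probability strictly within $\Delta/2$ of $q$. By (3) and Lemma 4, this leaf exists, and for each $j$ it contains a state agreeing with $x$ on variable $j$. The leaf is a subcube, so it contains $x$.

Finally, soundness leaves at most $L(1+\Delta/\alpha)=O(\ell L)$ labels with nonempty sets. ■

### C. Proof of Main Theorem

*Proof:* (of Theorem 1). By Lemma 3, Event A1 holds for all unknown tables with probability at least $1-\delta/2$. By Lemma 5, we may apply Lemma 1 with $U=26nNm=\tilde O(nN/\Delta^2)$ and $N'=O(\ell N)$. ■

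## V. Closure IE

We turn to arbitrary dependency functions. Let $\mathcal D$ be any known set of partitions of $\{0,1\}^b$, each with at most $L$ cells. A table is **of class $\mathcal D$** if it reads a known block of $b\le n$ factors and its cells form a partition in $\mathcal D$. The block may be the whole state. When discussing such a table, we identify a state with its block.

*Definition 7:* Let $\mathcal C$ be a family of nonempty sets. A **staircase** of length $k$ consists of points $x_1,\dots,x_k$ and sets $C_1,\dots,C_k\in\mathcal C$ such that

$$\{x_1,\dots,x_j\}\subseteq C_j\quad(j\le k),\qquad x_{j+1}\notin C_j\quad(j<k).$$

The **height** $h(\mathcal C)$ is the greatest length of a staircase.

*Definition 8:* Let $h$ be the height of the family of all cells of partitions in $\mathcal D$. Let $h^*$ be the height of the family of all nonempty unions of cells taken from a single partition in $\mathcal D$.

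*Closure IE* uses the agent of Section III-A, the forecaster with the uniform prior on $\mathcal D$, and a different certifier. This certifier takes a family $\mathcal C$ and a label spacing $\alpha$. Put

$$\Lambda=L+\ln|\mathcal D|,\qquad E=C\Lambda\ln\frac{\Lambda\,h(\mathcal C)J}{\alpha\delta},\qquad M=\lceil4E/\alpha^2\rceil.$$

The **closure** of a nonempty list of points is the intersection of the members of $\mathcal C$ that contain it. If there are none, the closure is the whole space. The empty list has empty closure.

For each label $q$, the certifier keeps $M+1$ lists, initially empty, and $B_q$ is the intersection of their closures. Given an example $(x,y)$, it rounds the forecast to a nearest label $q$. It then appends $x$ to the first list of $q$ whose closure omits $x$.

There are two versions.

- The **separated version** takes $\mathcal C$ to be the family of cells, and $1/\alpha=\lceil3/\Delta\rceil$.
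- The **general version** takes $\mathcal C$ to be the family of unions, and $1/\alpha=\lceil4n/w_0\rceil$. Its agent keeps no counts and uses the fixed interval $[q-\alpha,q+\alpha]\cap[0,1]$ for label $q$.

## VI. Analysis of Closure IE

The two heights bound the costs of the two versions.

*Theorem 2:* Let all unknown tables be of class $\mathcal D$. Then $\Lambda\le L+Lh(b+1)$, and each of the following holds with probability at least $1-\delta$.

(a) If the tables are $\Delta$-separated, the separated version makes

$$\tilde O\left(\frac{NH^3}{\epsilon^2}+\frac{hN\Lambda H^2}{\epsilon\Delta^2}\right)$$

mistakes.

(b) For arbitrary probabilities, the general version makes $\tilde O(h^*N\Lambda n^2H^8/\epsilon^5)$ mistakes.

### A. Analysis Details

*Lemma 6:* Let $f$ be a table of class $\mathcal D$ with $L_f$ cells. Suppose each set $S_q=\{x:|f(x)-q|\le\alpha\}$ is empty or belongs to $\mathcal C$. Then, with probability at least $1-\delta/(2J)$, we always have $B_q\subseteq S_q$, and the certifier receives at most

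$$3L_f(M+1)(h(\mathcal C)+1)+M \tag{8}$$

examples.

*Proof:* Let $T_1$ be one more than (8). By Lemma 2, with the stated probability, the squared forecast error on the first $T_1$ examples is at most $E$.

Call an example *mislabeled* if it receives a label $q$ with $x\notin S_q$. Its forecast error then exceeds $\alpha/2$. So at most $M$ of the first $T_1$ examples are mislabeled.

Each point appended to a nonempty list is omitted by some member of $\mathcal C$ that contains the earlier points. A list of length $k\ge2$ therefore yields a staircase of length $k-1$. Hence every list has at most $h(\mathcal C)+1$ points. Correctly labeled examples use at most $3L_f$ labels. This gives (8), so the $T_1$th example never arrives.

If $B_q$ is nonempty, all $M+1$ of its lists are nonempty, and one of them has no mislabeled point. That list lies in $S_q\in\mathcal C$, and so does its closure. Thus $B_q\subseteq S_q$. ■

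### B. Proof of Main Theorem

*Proof:* (of Theorem 2). Fix a cell. Repeatedly choose a point of it outside the closure, in the family of cells, of the points already chosen. The chosen points form a staircase, whose last set is the cell itself. So every cell is the closure of at most $h$ points. Hence $|\mathcal D|\le(2^b+1)^{hL}$, which bounds $\Lambda$.

For (a), we have $\alpha\le\Delta/3$, so each nonempty $S_q$ is a single cell. By Lemma 6, we may apply Lemma 1 with $N'=3N$ and $U=O(NMh)$.

For (b), each $S_q$ is a union of cells. By Lemma 6, with probability at least $1-\delta/2$, all intervals are valid and at most $U=O(NMh^*)$ examples are received. At a timestep that is not an escape, two members of $\mathcal P(s,a)$ satisfy $d^2\le4n\alpha\le w_0$. Steps 2 and 3 of Lemma 1 then apply with $w_t=w_0$, no resets, and regularity defined by $U$ alone. They give $O(UH^2\epsilon^{-1}\ln(1/\delta))$ mistakes. Substitute $M=\tilde O(\Lambda n^2H^6/\epsilon^4)$. ■

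### C. Examples

In the following table, $k$ and $r$ are fixed, and trees may have $b+1$ or more leaves.

| Dependency functions | $h$ | $h^*$ |
|---|---|---|
| DBN tables with $k$ parents | $\le b+1$ | $\Theta(b^k)$ |
| Decision trees | $\le b+1$ | $\ge2^b-1$ |
| Trees whose nodes test parities | $\le b+1$ | $\ge2^b-1$ |
| Trees with at most $r$ leaves per identifier | $\Theta(b^r)$ | $\ge2^b-1$ |
| Decision diagrams with $b$ tests and two identifiers | $\ge2^b-1$ | $\ge2^b-1$ |

In the first three rows, cells are affine subspaces over $\mathbb F_2$. The points of a staircase are then affinely independent, which gives $h\le b+1$.

A union of $r$ subcubes is an intersection of clauses with at most $r$ literals. The same is true of any set that depends on only $r$ variables. In a staircase of such sets, each new point violates a clause satisfied by all earlier points. These clauses are distinct, so the height is $O(b^r)$.

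For the lower bounds, suppose $x_i\in E_j$ exactly when $i=j$, for $i,j\le p$. The complements of $E_2,\dots,E_p$ then form a staircase of length $p-1$. Take the $E_j$ to be all single points, or take them to be all conjunctions of $r$ positive literals, with $x_j$ the corresponding points of weight $r$. The complement of such a conjunction consists of $r$ leaves of a path-shaped tree.

## VII. Lower Bounds

Both lower bounds allow randomized agents. The first shows that Theorem 1 is tight. The second shows that the heights in Theorem 2 are necessary for every class.

*Theorem 3:* Let $\Delta\le1/C$ and $k=\lceil2\log_2(1/\Delta)\rceil$. Suppose

$$n\ge C(k+\ln H),\quad H\ge C(k+\ln n),\quad \epsilon\le H/C,\quad Ck\le N\le n/\Delta.$$

For every agent, there is an MDP with $n$ factors and two actions, whose unknown tables are $\Delta$-separated trees with at most $N$ leaves in total, on which the agent makes

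$$\Omega\left(\frac1{k^3}\Big(\frac{NH^3}{\epsilon^2}+\frac{nNH^2}{\epsilon\Delta^2}\Big)\right)$$

mistakes with probability at least $1/10$.

With two actions, separation already forces $N\le4n/\Delta$, so the upper limit on $N$ loses only a constant.

*Theorem 4:* Let $\mathcal D$ have $h\ge2$. There are $H=O(\log h)$ and $\epsilon=\Omega(1/\log h)$ with the following property. For every agent, there is a $\frac14$-smoothed MDP on which it makes more than $h/100$ mistakes with probability above $1/10$. This MDP has $O(b)$ factors, two actions and one unknown table, which is of class $\mathcal D$. For arbitrary fixed probabilities, the same holds with $h^*$ in place of $h$.

*Corollary 2:* For each $b$, let $\mathcal D_b$ be a class of partitions of $\{0,1\}^b$ with polynomially many cells. Consider the MDPs whose unknown tables are of class $\mathcal D_b$.

1. They admit a PAC-fMDP algorithm if and only if $h^*$ is polynomially bounded in $b$.
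2. Their smoothed versions admit a PAC-fMDP algorithm if and only if $h$ is polynomially bounded in $b$.

*Proof:* Necessity is Theorem 4. Sufficiency is Theorem 2. In the smoothed case take $\Delta=\sigma\delta/(JL)^2$, as in Corollary 1. ■

### A. Proof of Theorem 3

*Proof:* *The environment.* Let $n'$ be the power of two in $(n/8,n/4]$. Let $K$ and $K_1$ be the largest powers of two with

$$K\le\frac N{128(k+1)},\qquad K_1\le\frac1{8(k+1)\Delta}.$$

Then $K\le n'K_1$. Divide $K$ *contexts* evenly among $\lceil K/K_1\rceil$ output factors. A context with index $u\in\{0,\dots,K_1-1\}$ within its factor has base probability $\mu=1/4+u(k+1)\Delta$.

The MDP starts in a waiting mode with zero reward. At each waiting step, the context bits are redrawn uniformly, and a round begins with probability $\rho\le1/(50H)$. The context is frozen during the round, which proceeds as follows.

1. In $\lceil H\rceil$ steps, the agent spells out an *arm* with its actions.
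2. For one step, a flag belonging to the context's output factor is turned on.
3. The resulting output bit is stored.
4. The arm's payoff is given as the reward for $\lceil H\rceil$ steps. The MDP then returns to waiting.

A round lasts at most $5H$ steps, and its timing does not depend on the actions.

Only the tables of the output factors are unknown, and both actions use the same tree. The tree first tests its flag and gives probability 0 if the flag is off. Otherwise it reads the context and continues in one of two ways. In both families, each context $c$ has an independent uniform secret $\theta_c$.

*Family 1.* An arm is a pair $(j,v)\in\{1,\dots,n'\}\times\{0,1\}^k$. The index $j$ is stored in $n'$ bits, of which only the $j$th is on. The secret is an arm $(j^*,v^*)$. The tree tests bit $j^*$ and then compares $v$ with $v^*$, one bit at a time. If the first failure follows $i$ successful tests, the leaf has probability $\mu+i\Delta$. If all $k+1$ tests succeed, it has probability $\mu+1/4$. The payoff is the output bit. Every wrong arm loses at least $g=1/8$ in expected payoff.

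*Family 2.* The secret is a sign, and the context is a leaf with probability $\mu+\theta_c\eta$, where $\eta\le\Delta$. There are two arms. One pays the output bit and the other pays $\mu$. The wrong arm loses $g=\eta$.

All these trees are $\Delta$-separated, with at most $2K(k+3)\le N$ leaves in total. The outputs, flags and the register for $j$ use at most $3n/4$ factors. The other registers use $O(k+\log n+\log H)\le n/4$. Unused factors are constant.

*Information.* For a context $c$, define a reference model in which its output probability is $\mu$ for every arm and the other contexts are unchanged. For $p'\in[1/5,4/5]$ we have $\mathrm{KL}(p\|p')\le7(p-p')^2$. So, whichever arm is played, the divergence of one round in context $c$ from the reference to the true model, averaged over $\theta_c$, is at most

$$I=14k^2\Delta^2/n'\quad\text{(Family 1)},\qquad I=7\eta^2\quad\text{(Family 2)}.$$

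For Family 1 we used $2^{-k}\le\Delta^2$.

Let $T=\lfloor K/(200\rho I)\rfloor$. In $T$ steps, the expected number of rounds in context $c$ is at most $\rho T/K$. By the chain rule, the averaged divergence between the laws of the histories is at most $1/200$. By Pinsker's and Jensen's inequalities, their averaged total variation distance is at most $0.05$.

*Mistakes.* Suppose the MDP is waiting at time $t\le T$. Let $\pi_t(\cdot|c)$ be the law of the agent's next arm, given its history and given that the next context is $c$. In this law, weight the possible starting times in proportion to their discounted probabilities. No information about the secrets arrives before that arm is chosen, so $\pi_t$ is a function of the history alone.

Let $F_t$ be the average over $c$ of the mass that $\pi_t(\cdot|c)$ puts on wrong arms. Put $F_t=0$ when the MDP is not waiting.

The MDP is waiting with probability at least $1-5H\rho\ge0.9$. In the reference model for $c$, the history is independent of $\theta_c$, and the arm designated best by $\theta_c$ is uniform over at least two arms. Hence $\mathbb EF_t\ge0.45-0.05$, and so $\Pr(F_t\ge1/5)\ge1/5$.

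The expected discount to the start of the next round is $\rho\gamma/(1-\gamma+\rho\gamma)\ge\rho H/3$. Also $\gamma^{5H}\ge4^{-5}$. An optimal policy plays the best arm in every round. With $c_0=4^{-6}$, it follows that

$$V^*(s_t)-V^{\mathcal A_t}(s_t)\ge c_0\rho H^2gF_t.$$

Choose parameters with $c_0\rho H^2g=6\epsilon$. Then the first $T$ steps contain at least $T/5$ mistakes in expectation. So, for some choice of secrets, they contain at least $T/10$ mistakes with probability at least $1/10$.

In Family 1, take $\rho=48\epsilon/(c_0H^2)$. This gives $T=\Omega(nNH^2/(k^3\epsilon\Delta^2))$.

In Family 2, take $\rho=1/(50H)$ and $\eta=300\epsilon/(c_0H)$. If $\eta\le\Delta$, this gives $T=\Omega(NH^3/(k\epsilon^2))$, and we use the family with the larger $T$. If $\eta>\Delta$, then $H/\epsilon=O(1/\Delta)$, and Family 1 alone gives the claimed sum. ■

### B. Proof of Theorem 4

*Proof:* Take a staircase $x_1,\dots,x_h$ with cells $C_1,\dots,C_h$. In model $M_j$, the unknown table has a partition containing $C_j$. That cell has probability $p$, uniform on $[0,1/4]$. The other cells have independent probabilities, uniform on $[3/4,1]$.

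For the statement about $h^*$, take a staircase of unions instead. Give probability $p=1/4$ to every cell inside $C_j$ and $3/4$ to the rest. The argument below is unchanged.

Put

$$\nu=\lceil2\log_2h\rceil+4,\qquad H=\nu+1,\qquad\epsilon=\frac1{25\nu}.$$

Then $\gamma^\nu\ge1/e$.

The MDP runs through $h$ phases of $h$ rounds each, and then repeats the last phase forever. A round has $\nu$ decision steps followed by one reward step. At each decision step, an agent that has not yet quit this round may *continue* or *quit*. Quitting at step $u$ earns $1/2-(u-1)/(4\nu)$ at the reward step. An agent that always continues *completes* the round and earns the value of an output factor.

The unknown table governs the output factor under *continue*. Under *quit*, that factor becomes 0. The table reads a $b$-bit register. In phase $j$, the register holds $x_j$ at the last decision step if the agent has not quit. At all other times it holds $x_1$. All other tables are deterministic and given. Since $h\le2^b$, a total of $O(b)$ factors suffices.

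Suppose that, in every $M_j$, the agent makes at most $h/100$ mistakes with probability at least $0.9$.

In $M_h$, each decision to continue loses at least $1/(4e\nu)$ in optimal value. So continuing with conditional probability at least $1/2$ is a mistake. A given round is therefore completed without a mistake with probability at most $2^{-\nu}$. Over the first $h^2$ rounds, these probabilities sum to at most $1/16$.

With probability at least $0.83$, then, at most $h/100$ of the $h$ phases contain a completed round. By averaging, some phase $j\in\{2,\dots,h\}$ has no completed round with probability at least $0.83\cdot0.98>0.8$.

The models $M_{j-1}$ and $M_h$ both give probability $p$ to $x_1,\dots,x_{j-1}$. They generate the same law of histories until the first completion in phase $j$ or the end of that phase. So, in $M_{j-1}$ too, phase $j$ has no completed round with probability above $0.8$.

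In $M_{j-1}$, however, completing a round of phase $j$ earns at least $3/4$ in expectation, while quitting earns at most $1/2$. The first step of such a round is thus a mistake unless the conditional probability of completion exceeds $1/2$. All $h$ of these first steps are mistakes with probability at most $0.1$. Otherwise, the first round that begins without a mistake is completed with conditional probability above $1/2$. So the phase has no completed round with probability at most $0.6$, a contradiction. ■

## VIII. Conclusion

We have determined, up to logarithmic factors, the sample complexity of exploration with unknown separated decision trees. We have also characterized the classes of dependency functions for which the known-structure assumption of [1] can be dropped. Three restrictions remain.

- **Computation.** Like the algorithms of [1], ours solve their models exactly. The forecaster and the test (4) also range over exponentially many trees. The certifier of Section V, applied to the family of all subcubes, runs in polynomial time given the forecasts, and it needs only a bound on their squared error. We do not know whether an efficient forecaster exists for smoothed MDPs.

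- **Ties.** Tree IE needs a lower bound on the separation, or bounds on the perturbation and the number of leaves. Hand-written domains often contain exact ties. Section VI-C and Theorem 4 show that their cost is real: allowing $r$ leaves to share an identifier raises the height to order $b^r$.

- **The model.** We have treated binary factors and known rewards. Lemma 4 uses the fact that few separated probabilities fit in a short interval. The optimal bound for larger domains, where many distributions can be equally far from a given one, is open.

## References

[1] A. L. Strehl, "Model-based reinforcement learning in factored-state MDPs," in *Proc. IEEE ADPRL*, 2007.

[2] M. Kearns and D. Koller, "Efficient reinforcement learning in factored MDPs," in *Proc. IJCAI*, 1999.

[3] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller, "Context-specific independence in Bayesian networks," in *Proc. UAI*, 1996.

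[4] T. Degris, O. Sigaud, and P.-H. Wuillemin, "Learning the structure of factored Markov decision processes in reinforcement learning problems," in *Proc. ICML*, 2006.

[5] A. L. Strehl, C. Diuk, and M. L. Littman, "Efficient structure learning in factored-state MDPs," in *Proc. AAAI*, 2007.

[6] C. Diuk, L. Li, and B. R. Leffler, "The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning," in *Proc. ICML*, 2009.

[7] A. Rosenberg and Y. Mansour, "Oracle-efficient regret minimization in factored MDPs with unknown structure," in *Proc. NeurIPS*, 2021.

[8] D. Chakraborty and P. Stone, "Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree," in *Proc. ICML*, 2011.

[9] Z. D. Guo and E. Brunskill, "Sample efficient feature selection for factored MDPs," arXiv:1703.03454, 2017.

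[10] A. Hallak, F. Schnitzler, T. Mann, and S. Mannor, "Off-policy model-based learning under unknown factored dynamics," in *Proc. ICML*, 2015.

[11] Y. Tian, J. Qian, and S. Sra, "Towards minimax optimal reinforcement learning in factored Markov decision processes," in *Proc. NeurIPS*, 2020.

[12] X. Chen, J. Hu, L. Li, and L. Wang, "Efficient reinforcement learning in factored MDPs with application to constrained RL," in *Proc. ICLR*, 2021.

[13] D. Helmbold, R. Sloan, and M. K. Warmuth, "Learning nested differences of intersection-closed concept classes," *Machine Learning*, vol. 5, 1990.

[14] C. Diuk, A. Cohen, and M. L. Littman, "An object-oriented representation for efficient reinforcement learning," in *Proc. ICML*, 2008.

[15] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl, "Knows what it knows: A framework for self-aware learning," *Machine Learning*, vol. 82, 2011.

[16] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Proc. NIPS*, 2013.

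[17] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Information and Computation*, vol. 161, 2000.

[18] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum, "Multicalibration: Calibration for the (computationally-identifiable) masses," in *Proc. ICML*, 2018.

[19] T. Lattimore and M. Hutter, "PAC bounds for discounted MDPs," in *Proc. ALT*, 2012.

[20] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[21] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, 2004.

[22] A. T. Kalai, A. Samorodnitsky, and S.-H. Teng, "Learning and smoothed analysis," in *Proc. FOCS*, 2009.

[23] S. M. Kakade, "On the sample complexity of reinforcement learning," Ph.D. dissertation, University College London, 2003.
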